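# Lipschitz Contextual Pricing against a Buyer of Unknown Patience

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller posts prices for $T$ rounds to one buyer, whose value for a product is an unknown Lipschitz function of an adversarial context in $[0,1]^d$. The buyer maximizes his discounted surplus, has effective horizon at most $H$, and lies whenever this pays. The optimal regret was known only for constant $H$, and the algorithm attaining it must be told $H$. I show that for all $1\le H\le T$ the minimax regret is, up to absolute constants,
$$T^{d/(d+1)}+T^{(d-1)/d}(H\Lambda)^{1/d}+H\Lambda^2,\qquad \Lambda=\ln(eT/H).$$
I also give one deterministic algorithm that is told nothing about $H$ and attains this bound with $\Lambda=\ln T$. For any fixed $c>0$, it is therefore optimal simultaneously for all $H\le T^{1-c}$. The algorithm adapts the agnostic checking technique of Zuo (2024) from corrupted signals to strategic ones.

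## 1 Introduction

Consider a seller who offers a product to the same buyer every day and learns only whether he buys. If she lowers her price after a refusal, he has a reason to refuse prices that he could afford. Amin et al. (2013) showed that she can still learn his value when he discounts the future, and that her regret must grow with his patience.

When products differ, the buyer's value depends on a context vector. Mao et al. (2018) assumed only that this dependence is Lipschitz, and obtained the optimal regret $\Theta(T^{d/(d+1)})$ against a myopic buyer. Drutsa (2020) obtained the same order against a strategic buyer whose discount factor is below a known constant.

In an advertising exchange, even a buyer who plans one day ahead is planning over a great many rounds. His patience is not a constant, and the seller cannot observe it. This leaves two questions. How much must patience cost the seller? Must she know it in advance? This work answers both.

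**Regret and Patience.** A buyer with discount factor $\gamma$ has *patience* $1/(1-\gamma)$. If his value is $f(x_t)$, the price is $p_t$, and his decision is $a_t\in\{0,1\}$, the seller loses $f(x_t)-a_tp_t$. Her regret is the expected sum of these losses.

### 1.1 Contributions

Let $H$ be an upper bound on the patience, and write
$$R(\Lambda)=T^{d/(d+1)}+T^{(d-1)/d}(H\Lambda)^{1/d}+H\Lambda^2,\qquad \Lambda_H=\ln(eT/H).$$

| Buyer | Seller knows $H$ | Regret |
|---|---|---|
| Myopic | – | $\Theta(T^{d/(d+1)})$ (Mao et al., 2018) |
| Myopic, $C$ corrupted signals | – | $\widetilde O(T^{d/(d+1)}+CT^{1/(d+1)})$ (Zuo, 2024) |
| Strategic | Yes | $O_d(H\log(2H)\,T^{d/(d+1)})$ (Drutsa, 2020) |
| Strategic | Yes | $\Omega(H)$ (Amin et al., 2013) |
| Strategic | Yes | $\Theta(R(\Lambda_H))$ (Theorems 1 and 3) |
| Strategic | No | $O(R(\ln T))$ (Theorem 2) |

*Table 1: Regret for Lipschitz contextual pricing.*

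For $d=1$ the minimax regret is $\Theta(\sqrt T+H\Lambda_H^2)$. For $d\ge2$ the last term of $R(\Lambda_H)$ is dominated, and patience does not change the order of the regret until $H$ reaches $T^{1/(d+1)}/\ln T$. For example, take $d=2$ and $H=T^{1/3}$. The earlier upper bound is then vacuous, and the true rate is $T^{2/3}\sqrt{\ln T}$.

The seller keeps a price range for each cube of an adaptive partition. She checks the top of every new range several times, and commits to leave the answers unread for geometrically increasing periods. She never learns which checks were answered honestly. The analysis needs only one honest check per cube, which either certifies the range or soon forces a restart.

### 1.2 Related Work

Pricing against a discounting buyer without contexts was studied by Amin et al. (2013), Mohri and Muñoz Medina (2014), Drutsa (2017) and Haghtalab et al. (2022), and recently with menus by Zuo (2026). Linear valuations were treated by Amin et al. (2014), Zhiyanov and Drutsa (2020) and Golrezaei et al. (2021). To my knowledge, Drutsa (2020) gives the best earlier guarantee for Lipschitz valuations.

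A second thread replaces the strategic buyer by an adversary who may corrupt a limited number of signals (Krishnamurthy et al., 2023; Zuo, 2024; Castiglioni and Stradi, 2026). A strategic buyer has no such budget, since how often he lies depends on the algorithm.

### 1.3 Comparison with previous work

Drutsa (2020) follows a rejection with a penalty lasting on the order of $H\log H$ rounds. Paying even $H$ in every cube of side $\eta$ gives $H\eta^{-d}+T\eta$, which is at best of order $H^{1/(d+1)}T^{d/(d+1)}$. This exceeds the optimal rate polynomially whenever $T^c\le H\le T^{1-c}$.

Three ideas come from Zuo (2024): testing an inherited range with a query that may itself be answered falsely, resetting upon a surprise, and classifying cubes in a way that only the analysis can see. The adaptive partition follows Mao et al. (2018). Paes Leme et al. (2021) also double a guessed parameter after a failed check, in their case a drift rate.

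Delaying feedback to induce honesty is standard, and Lemma 1 is a form of Proposition 2.1 of Haghtalab et al. (2022). For an unknown discount, those authors run several copies of a non-contextual learner with geometric delays, following Lykouris et al. (2018). Here there is one search, and only its checks use many delays. Smaller cubes get fewer checks, so checking adds only a constant factor.

The lower bound uses incentive constraints, as Amin et al. (2013) do. Its logarithms come from a further deviation, in which a low-value buyer imitates a high-value buyer for a while and then stops buying.

## 2 Problem Formulation

**Definition 1.** A *valuation* is a function $f:[0,1]^d\to[0,1]$ with $|f(x)-f(y)|\le\|x-y\|_\infty$.

For $L$-Lipschitz functions into $[0,L]$, all prices and bounds scale by $L$. Fix $T\ge4$ and $1\le H\le T$. The seller commits to a possibly randomized algorithm. An adversary then fixes a valuation $f$, contexts $x_1,\dots,x_T$, and a discount factor $0\le\gamma\le1-1/H$. Round $t$ has three steps.

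1. The seller sees $x_t$ and posts $p_t\in[0,1]$.
2. The buyer answers by accepting ($a_t=1$) or rejecting ($a_t=0$).
3. The buyer gains $u_t=a_t(f(x_t)-p_t)$. The seller loses $f(x_t)-a_tp_t$ and observes only $a_t$.

The buyer knows $f$, the contexts and the algorithm. In every round $t$, given what he has seen, his strategy maximizes $\mathbb E\sum_{j\ge t}\gamma^{j-t}u_j$, with ties broken arbitrarily. The case $\gamma=0$ is the myopic buyer. The *minimax regret* is the least regret that an algorithm can guarantee over all these choices.

**Remark 1.** The upper bounds use the buyer's rationality only through Lemma 1. Its proof also applies to a buyer who has only a prior over the context sequence.

**Notations.** A dyadic cube $I$ of depth $k$ has side $s_I=2^{-k}$, and the cubes of each depth partition $[0,1]^d$. Write $z_+=\max\{z,0\}$ and $\log=\log_2$. Powers of two are integers. The constants in $O(\cdot)$ and $\Omega(\cdot)$ do not depend on $d$, $H$ or $T$.

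## 3 Algorithm for Known Patience

### 3.1 Sealed Answers

The seller *seals* the answer of round $t$ for $\sigma$ rounds by committing not to use it before the start of round $t+\sigma$. At that time she *opens* it.

**Definition 2.** An answer to price $p$ at context $x$ is *$\delta$-honest* if acceptance implies $f(x)\ge p-\delta$ and rejection implies $f(x)\le p+\delta$.

When an algorithm below calls for a price above $1$, the seller posts $1$ and records a rejection regardless of the answer. This record is $0$-honest for the intended price.

**Lemma 1.** *Suppose that, after an answer is given, an independent coin keeps it with probability $q$ and discards it otherwise. If a kept answer is sealed for $\sigma$ rounds, the answer is $2qHe^{-\sigma/H}$-honest.*

*Proof.* Suppose the answer is not $0$-honest. Let the buyer reverse it and afterwards act as though he had not. He gains $|f(x_t)-p_t|$ in round $t$.

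Compare the two plays under the same coins. If the answer is discarded, all later rounds agree. If it is kept, the later rounds before $t+\sigma$ agree, and each remaining utility changes by at most $2$. His expected discounted loss is at most $2q\gamma^\sigma/(1-\gamma)\le2qHe^{-\sigma/H}$. By optimality, his gain is no larger. ∎

### 3.2 Search with Sealed Answers

For a power of two $D\le T$, define
$$N=N(D)=\min\{T/D,\;T^{d/(d+1)}\},\qquad K=K(D)=\max\{k:2^{kd}\le N\},\qquad D_k=\max\{D,2^k\}.$$
Each cube $I$ has a *floor* $b_I$. The range $[b_I,b_I+10s_I]$ is meant to contain $f(I)$.

> **Algorithm 1** (parameters $D$ and $q$). Start with the single cube $[0,1]^d$ and floor $0$. In round $t$:
>
> 1. Open the answers whose seals expire. Whenever all ten searching answers of a current cube $I$ are open, let $m$ be the highest accepted price among them, or $m=b_I$ if there is none. Replace $I$ by its $2^d$ children, each with floor $(m-2s_I)_+$.
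> 2. Let $I$ be the current cube containing $x_t$, and let $k$ be its depth.
> 3. *Searching round.* If $k<K$ and one of the prices $b_I+is_I$, $i=1,\dots,10$, has no kept answer, post the first such price. With probability $q$, keep the answer and seal it for $D_k$ rounds.
> 4. *Pricing round.* Otherwise post $(b_I-2s_I)_+$ and discard the answer.

**Theorem 1.** *If $H$ is known, Algorithm 1 with suitable $D$ and $q$ has regret $O(R(\Lambda_H))$.*

*Proof Sketch.* The full proof is in Appendix A.

**Step 1.** A delay $D$ of order $H\Lambda_H$, with a suitable $q$, makes every answer honest enough that all ranges are correct.

**Step 2.** While she waits for a seal to expire, the seller keeps selling. Waiting in cube $I$ thus costs $O(1+Ds_I)$ in total.

**Step 3.** Summing over the cubes of depth less than $K$, and adding $O(2^{-K})$ per round at depth $K$, bounds the pricing rounds. The searching rounds obey the same bound. ∎

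## 4 Algorithm for Unknown Patience

### 4.1 Pricing with Sealed Agnostic Checks

If $D$ is too small, the buyer can reject every searching price, hold all floors at $0$, and then take every product for free. The seller sees nothing inconsistent. She could check the top of each range, but a briefly sealed check invites another lie, and a check sealed for very long is opened too late.

She therefore repeats the check with many seals. At depth $k$ she stops at $T2^{-kd}$, the average number of rounds per cube.

**Definition 3 (Surprises and phases).** A *surprise* is an acceptance in a checking round, or the rejection of a positive price in a pricing round. A *phase* is a maximal period during which $D$ is constant.

Let $D_{\rm init}$ be the least power of two that is at least $T^{1/(d+1)}$ if $d\ge2$, or at least $\sqrt T/\log T$ if $d=1$.

> **Algorithm 2.** Run Algorithm 1 with $q=1$, starting from $D=D_{\rm init}$, with three changes.
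>
> 1. *Checking rounds.* The first visits to each cube $I$, of depth $k$, are checks. For every power of two $\sigma$ with $D_k\le\sigma\le T2^{-kd}$, post $b_I+12s_I$ once and seal the answer for $\sigma$ rounds. Searching and pricing in $I$ begin once all its checks have been posted.
> 2. Keep the answers of pricing rounds, sealed for $D_k$ rounds.
> 3. When a surprise is opened, double $D$, discard the partition and all unopened answers, and restart from the root with floor $0$. The value of $T$ is unchanged. If $D$ exceeds $T$, post $0$ from then on.

**Theorem 2.** *Algorithm 2 is deterministic and does not use $H$. For every $1\le H\le T$, its regret is $O(R(\ln T))$.*

*Proof Sketch.* Let $D^*$ be the least power of two that is at least $\max\{D_{\rm init},3H\ln T\}$, and let $K^*=K(D^*)$. The full proof is in Appendix B.

**Step 1.** A phase with $D=D^*$ has no surprise, so $D$ never exceeds $D^*$.

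**Step 2.** In every phase, each cube of depth at most $K^*$ has an honest check. If this check is rejected, the floor is nearly high enough, however many lies produced it. If it is accepted, the phase ends by the time it is opened.

**Step 3.** Deeper cubes may have no honest check. However, their floors are at most $O(2^{-K^*})$ below that of a checked ancestor.

**Step 4.** A phase has $O(N)$ checks, and the waiting costs form a geometric series over the phases. ∎

**Remark 2.** If $H\le T^{1-c}$, then $\ln T\le\Lambda_H/c$, and Theorem 2 matches the lower bound below up to a factor depending only on $c$.

### 4.2 Lower Bounds

**Theorem 3.** *Every algorithm, even a randomized one that knows $H$, has worst-case regret $\Omega(R(\Lambda_H))$.*

Fix an algorithm. For now let $H\ge2$ and $\gamma=1-1/H$. For each valuation $f\ge1/2$, fix an optimal strategy $\pi_f$, and let $W_t^f=\mathbb E\sum_{j\ge t}\gamma^{j-t}u_j$ under it.

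The buyer can always stop buying, so $W^f_t\ge0$. Since $\mathbb Eu_t=W^f_t-\gamma W^f_{t+1}$, it follows that $\sum_t\mathbb Eu_t\ge H^{-1}\sum_tW^f_t$. The loss in round $t$ equals $(1-a_t)f(x_t)+u_t$. Hence, for any collection of disjoint blocks $B$ of rounds,
$$\mathrm{Regret}(f)\ \ge\ \sum_Bc_B(f),\qquad c_B(f)=\sum_{t\in B}\Big(\tfrac12\Pr\nolimits_{\pi_f}[a_t=0]+\tfrac1HW^f_t\Big)\ \ge0.\tag{1}$$

**Lemma 2.** *Let $\lambda\ge1$ and $\tau=\lceil H\lambda\rceil$. Let $B$ consist of $2\tau$ consecutive rounds with the same context $z$. Let $f\ge g\ge1/2$ be valuations that agree on all contexts before $B$, and put $\Delta=f(z)-g(z)$. Then*
$$c_B(f)\ge\tau\Delta/4\qquad\text{or}\qquad c_B(g)\ge\tau e^{-4\lambda}/12.$$

*Proof.* Let $B$ start in round $t_0$, and let $r$ be the expected number of rejections in $B$ under $\pi_g$. Write $U_f(\pi)=\mathbb E_\pi\sum_j\gamma^ja_j(f(x_j)-p_j)$. Buyer $f$ could play $\pi_g$, and $f\ge g$, so
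$$U_f(\pi_f)\ge U_g(\pi_g)+\Delta\Big(\sum_{j\in B}\gamma^j-\gamma^{t_0}r\Big).$$
Fix $t_0\le t<t_0+\tau$. Buyer $g$ could play $\pi_f$ before round $t$ and reject from then on, so
$$U_g(\pi_g)\ge U_f(\pi_f)-\gamma^tW_t^f-\Delta\sum_{j=t_0}^{t-1}\gamma^j.$$
Add the two inequalities and divide by $\gamma^t$. At least $\tau\ge H$ rounds of $B$ remain from round $t$ on, so
$$W_t^f\ge\Delta\big(H(1-\gamma^\tau)-\gamma^{-\tau}r\big)\ge\Delta\big(H/2-\gamma^{-\tau}r\big).$$

If $r\le H\gamma^\tau/4$, summing over these $\tau$ values of $t$ gives $c_B(f)\ge\tau\Delta/4$. Otherwise $c_B(g)\ge H\gamma^\tau/8$. Now $\tau\le1.5H\lambda$ and $\gamma\ge e^{-2/H}$, so this is at least $\tau e^{-3\lambda}/(12\lambda)\ge\tau e^{-4\lambda}/12$. ∎

*Proof of Theorem 3.* A *site* is a point $z_i$ with a radius $\Delta_i\le1/2$. For a set $S$ of sites, let
$$f_S(x)=1-\max_{i\in S}\big(\Delta_i-\|x-z_i\|_\infty\big)_+,\qquad f_\emptyset\equiv1.$$
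This is a valuation with $f_S\ge1/2$. The adversary shows each site for one block of consecutive rounds, with any leftover rounds at the end. The set $S$ is random. For block $i$, condition on $S\setminus\{i\}$ and compare $f=f_{S\setminus\{i\}}$ with $g=f_{S\cup\{i\}}$.

An *$n$-grid* consists of the centers of $n$ cells of the regular grid of side $1/\lceil n^{1/d}\rceil$. Each has radius half that side, so $\Delta\ge n^{-1/d}/4$. On a grid, $f$ and $g$ agree at all other sites, and $f(z_i)=1=g(z_i)+\Delta$.

It suffices to prove each term of $R(\Lambda_H)$ separately.

**First term.** This is the bound of Mao et al. (2018), included for completeness. Take the myopic buyer who accepts exactly when $p_t\le f(x_t)$, so that all losses are nonnegative. Put $w=T^{1/(d+1)}$. Use a $\lfloor w^d\rfloor$-grid, blocks of length $\lfloor w\rfloor$, and a uniform $S$.

The plays for $f$ and $g$ agree until a price above $1-\Delta$ is posted in block $i$. If one is posted, the seller loses at least $1/2$ under $g$. If none is, she loses at least $\lfloor w\rfloor\Delta\ge1/8$ under $f$. The average regret is therefore $\Omega(w^d)$.

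**Range of $H$.** If $H<2$, the first term dominates $R(\Lambda_H)$, because $\ln(eT)\le(d+1)w$ and $\ln^2(eT)=O(\sqrt T)$. It also dominates if $T<512$. If $T\ge512$ and $H>T/256$, then $R(\Lambda_H)=O(T)$, and the third term at patience $T/256$ gives $\Omega(T)$. So assume $2\le H\le T/256$, and let $\gamma=1-1/H$.

**Second term.** Put $y=H/T$, $\lambda=1+\ln(1/y)/(8d)$ and $\tau=\lceil H\lambda\rceil$. Then $2\tau\le3H\lambda\le T$. Use an $n$-grid with $n=\lfloor T/(2\tau)\rfloor$, blocks of length $2\tau$, and a uniform $S$. Here $n\tau\ge T/4$ and $\Delta\ge(y\lambda)^{1/d}/4$. By (1) and Lemma 2, the average regret is
$$\Omega\big(T\min\{(y\lambda)^{1/d},\;e^{-4\lambda}\}\big).$$
Since $\lambda\ge\Lambda_H/(8d)$, the first entry is at least $(y\Lambda_H)^{1/d}/8$. The second equals $e^{-4}y^{1/(2d)}$, which is at least $e^{-4}(y\Lambda_H)^{1/d}/2$ because $\Lambda_H\le2/\sqrt y$. The regret is thus $\Omega(T(y\Lambda_H)^{1/d})$, as required.

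**Third term.** Put $M=\lfloor\log_{16}(T/H)\rfloor\ge2$, $\lambda=1+M/8$ and $\tau=\lceil H\lambda\rceil$. For each level $k=M+1,\dots,2M$, take the dyadic intervals of length $2^{-k}$ on the first coordinate axis. Place a site of radius $2^{-k-1}$ at each midpoint. Show the sites in order of increasing $k$, in blocks of length $2\tau$. This takes at most $6H\lambda4^M\le H16^M\le T$ rounds. Put each site in $S$ independently with probability $1/(2M)$.

The dip belonging to a site vanishes at every other site of the same or a smaller level. Hence $f$ and $g$ agree before block $i$. With probability at least $1/2$, no interval strictly containing that of $i$ has its site in $S$. In that case $f(z_i)-g(z_i)=\Delta_i$. By Lemma 2, block $i$ contributes on average at least
$$\frac12\min\Big\{\frac{\tau\Delta_i}{8},\;\frac{\tau e^{-4-M/2}}{24M}\Big\}=\Omega(\tau\Delta_i),$$
where the last step uses $\Delta_i\le2^{-M}$ and $\ln2>1/2$. The radii on each level sum to $1/2$. The regret is therefore $\Omega(\tau M)=\Omega(HM^2)=\Omega(H\Lambda_H^2)$. ∎

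**Remark 3.** For $2\le H\le T/256$, the last two terms hold even when the seller knows $\gamma=1-1/H$ exactly and sees all contexts in advance. The first term uses a myopic buyer, who is allowed because $H$ is only an upper bound on patience.

## 5 Conclusion and Future Work

This work determines the minimax regret of Lipschitz contextual pricing for every dimension, horizon and bound on the buyer's patience. Sealed agnostic checks attain it without that bound whenever $H\le T^{1-c}$. For $H=T^{1-o(1)}$, Theorems 2 and 3 can differ by logarithmic factors, and I have not determined the best rate for an uninformed seller in that range. It would also be useful to handle a buyer who is both strategic and occasionally irrational, since Algorithm 2 treats every surprise as evidence of patience.

## Appendix A. Proof Details for Known Patience

A *run* means an execution of Algorithm 1 or one phase of Algorithm 2. Every round loses at most $1$.

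**Lemma 3.** *Suppose all answers in a run are $2^{-K}$-honest. Then every cube $I$ of the run satisfies $f(I)\subset[b_I,b_I+10s_I]$, and no surprise occurs.*

*Proof.* The inclusion holds at the root. Suppose it holds for a cube $I$ of side $s$ that is split with value $m$. All answers in $I$ are $s$-honest, and $f$ varies by at most $s$ on $I$.

If $m$ was accepted, then $f\ge m-2s$ on $I$. Otherwise $m=b_I$, and $f\ge m$ on $I$. If $m<b_I+10s$, then $m+s$ was rejected, so $f\le m+3s$ on $I$. Otherwise $f\le m$ on $I$. Thus $f(I)\subset[(m-2s)_+,\,m+3s]$. This interval lies in the range of each child, which has length $5s$.

An accepted check would imply $f(x_t)\ge b_I+11s_I$. A rejected positive price in a pricing round would imply $f(x_t)\le b_I-s_I$. Both contradict the inclusion. ∎

Define
$$G(D)=T^{d/(d+1)}+T^{(d-1)/d}D^{1/d}+D\log(T/D).$$

**Lemma 4.** *Let $D\le D'\le T$ and $K'=K(D')$. Take $n$ pricing rounds from a run with parameter $D$. Suppose each of them loses at most $20\cdot2^{-\min\{k,K'\}}$, where $k$ is the depth of its cube. Then their total loss is at most*
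$$O\Big(N(D)+\Big(\frac D{D'}+\frac nT\Big)G(D')\Big).$$

*Proof.* A cube of depth $k<K'\le K(D)$ is split $D_k$ rounds after its last searching round, unless the run ends first. It therefore has at most $D+2^k$ pricing rounds. These depths contribute at most
$$20\sum_{k<K'}2^{kd}(D+2^k)2^{-k}\le20N(D)+20D\sum_{k<K'}2^{k(d-1)}.$$
The last sum is at most $\log(T/D')$ if $d=1$, and at most $2^{K'(d-1)}\le(T/D')^{(d-1)/d}$ if $d\ge2$. In both cases it is at most $G(D')/D'$.

Every other round loses at most $20\cdot2^{-K'}$. By the maximality of $K'$, we have $2^{-K'}\le2N(D')^{-1/d}\le2G(D')/T$. ∎

**Proof of Theorem 1.** Let $D$ be the least power of two that is at least $2H\Lambda_H$. If $D>T$, any algorithm has regret at most $T\le4H\Lambda_H$. Otherwise put $\eta=2^{-K}$ and $q=\min\{1,1/(H\eta)\}$.

Since $\eta\ge D/T\ge H/T$, we have $e^{-\Lambda_H}\le\eta/e$. Hence
$$2qHe^{-D/H}\le\frac2\eta\Big(\frac\eta e\Big)^2\le\eta.$$
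By Lemma 1, searching answers are $\eta$-honest. Pricing answers are always discarded, so they are $0$-honest. By Lemma 3, a pricing round in $I$ loses at most $12s_I$. Lemma 4 with $D'=D$ bounds the total loss of pricing rounds by $O(G(D))$.

There are at most $2^{Kd}$ cubes of depth less than $K$. Each has at most $10/q$ searching rounds in expectation. These rounds lose at most
$$10\cdot2^{Kd}(1+H\eta)\le10N+10D\,(T/D)^{(d-1)/d}=O(G(D)).$$
Finally, $H\le D\le4H\Lambda_H$ gives $G(D)=O(R(\Lambda_H))$. ∎

## Appendix B. Proof Details for Unknown Patience

Recall $D^*$ and $K^*$ from Section 4.1. We have $D_{\rm init}\le T$ and $D^*\le\max\{D_{\rm init},6H\ln T\}$. If $D^*>T$, the regret is at most $T\le6H\ln T$ and the theorem holds. So assume $D^*\le T$.

The prices of Algorithm 2 depend only on the contexts and the opened answers. By Lemma 1, an answer sealed for at least $D^*$ rounds is therefore $(1/T)$-honest, because $2HT^{-3}\le1/T$. Also $1/T\le2^{-K}$ in every phase.

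**Lemma 5.** *Every phase has $D\le D^*$.*

*Proof.* In a phase with $D=D^*$, every seal is at least $D^*$. By Lemma 3 there is no surprise, so this phase is the last. Since $D$ only doubles, it cannot skip $D^*$. ∎

**Lemma 6.** *A phase has $O(N)$ checking and searching rounds.*

*Proof.* For $k\le K$, put $y_k=2^{kd}/N\le2^{k-K}$. If $N=T/D$, then $T2^{-kd}/D_k\le1/y_k$. If $N=T^{d/(d+1)}$, then $T2^{-kd}/D_k\le y_k^{-(d+1)/d}$. In both cases a cube of depth $k$ has at most $1+2\log(1/y_k)$ checks. It has at most ten searching rounds. The total is at most
$$N\sum_{k\le K}y_k\big(11+2\log(1/y_k)\big)=O\Big(N\sum_{k\le K}\sqrt{y_k}\Big)=O(N).\qquad∎$$

For a cube of depth $k\le K^*$, call the check with seal $\max\{D^*,2^k\}$ *decisive*. This seal is on the cube's schedule in every phase. Indeed, it is a power of two, it is at least $D_k$ by Lemma 5, and it is at most $T2^{-kd}$ because $2^{kd}\le N(D^*)$.

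The *alarm* of a phase, if there is one, is the first round in which a decisive check or a pricing round produces a surprise. These two notions appear only in the analysis.

**Lemma 7.** *A pricing round at depth $k$ that precedes the alarm, or lies in a phase without one, loses at most $20\cdot2^{-\min\{k,K^*\}}$.*

*Proof.* Let $I$ be the round's cube. Let $A\supseteq I$ be its ancestor of depth $\min\{k,K^*\}$, possibly $I$ itself. The decisive check of $A$ was posted earlier in the phase, so it was rejected. That answer is $(1/T)$-honest, and therefore $f\le b_A+14s_A$ on $A$.

Whatever the buyer answers, splitting a cube of side $s$ lowers the floor by at most $2s$. Summing along the path from $A$ to $I$ gives $b_I\ge b_A-4s_A$.

The round is not a surprise, so its price is either accepted or zero. In both cases the revenue is $(b_I-2s_I)_+\ge b_A-6s_A$. The loss is at most $20s_A$. ∎

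**Proof of Theorem 2.** Consider a phase with parameter $D$ and length $n$. The answer given at its alarm has a seal of at most $\max\{D^*,2^K\}\le D^*+N(D)$. The phase ends no later than the opening of that answer. So the rounds from the alarm on lose at most $D^*+N(D)$.

Lemma 6 covers the checking and searching rounds. Lemmas 7 and 4, with $D'=D^*$, cover the remaining pricing rounds. The phase therefore loses at most
$$O\Big(N(D)+D^*+\Big(\frac D{D^*}+\frac nT\Big)G(D^*)\Big).$$

Over all phases, $\sum D\le2D^*$ and $\sum n=T$. The number of phases is at most $1+\log(D^*/D_{\rm init})$, which is at most both $1+\log T$ and $D^*/D_{\rm init}$. It remains to sum $N(D)$.

- If $d\ge2$, then $\sum N(D)\le\sum T/D\le2T/D_{\rm init}\le2T^{d/(d+1)}$.
- If $d=1$, then $\sum N(D)\le\sqrt T\,D^*/D_{\rm init}\le D^*\log T$.

The regret is thus
$$O\big(T^{d/(d+1)}+T^{(d-1)/d}(D^*)^{1/d}+D^*\log T\big).$$
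If $D^*=D_{\rm init}$, this is $O(T^{d/(d+1)})$, because $D_{\rm init}\le2T^{1/(d+1)}\le2T^{1/3}$ for $d\ge2$ and $D_{\rm init}\le2\sqrt T/\log T$ for $d=1$. Otherwise $D^*\le6H\ln T$, and the bound is $O(R(\ln T))$. ∎
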